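# A DETERMINANT BOUND AND A THREE-HALVES LAW FOR THE k-DIMENSIONAL PICKANDS CONSTANT H₁

Claude

*Autonomous unpublished manuscript*

When the weight function of a density estimate is the indicator of a convex body, the limit law for the maximum of the associated Gaussian field involves a Pickands constant $H_1$. Rosenblatt (*Ann. Probability* 1976, 1009–1015) gave its value for the cube. We show that $H_1$ never exceeds a $k\times k$ covariance determinant, with equality for the cube. If $c$ times a fixed positive measure not carried by the axes is added to the directional measure of the cube, $H_1$ acquires a negative term of order $c^{3/2}$ as $c\downarrow0$, which we compute. Hence the formula for the cube has no polynomial extension, and for every $k\ge2$ a slight rounding of the edges lowers the constant at fixed volume.

*Key words and phrases.* Density estimates, maximal deviation, Pickands constant, Lévy Brownian field, polynomial method.

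**1. Introduction.** Consider the estimate

$$f_n(x)=\frac1{nb(n)^k}\sum_{j=1}^n w\Big(\frac{x-X_j}{b(n)}\Big)\tag{1}$$

of the density of independent observations $X_j$ in $R^k$. For smooth $w$, Rosenblatt [14] reduces its maximal deviation to the maximum of the field $U(x)=\int w(x-s)\,dW(s)$. He ends by noting that the indicator of a cube could be treated too. Gaussian approximations allowing discontinuous weights were later given by Rio [12]. Our subject is the constant in the limit law for $U$.

Suppose $w$ is proportional to the indicator of a convex body $K$, the window. The correlation function of $U$ is then $1-\gamma_K(x)+o(|x|)$, where

$$\gamma_K(x)=|x|\operatorname{vol}_{k-1}(K|x^\perp)/\operatorname{vol}K\tag{2}$$

and $K|x^\perp$ is the orthogonal projection of $K$. By Cauchy's formula, $\gamma_K$ has the form

$$\gamma(x)=\int|(\theta,x)|\,\mu(d\theta),\tag{3}$$

with $\mu$ a finite positive measure of bounded support. Call $\gamma$ nonsingular if it is a norm. Let $Z$ be the continuous Gaussian field with mean $-\gamma(x)$ and covariance $\gamma(x)+\gamma(y)-\gamma(x-y)$. Set

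$$H(\gamma;X)=E\max_{x\in X}e^{Z(x)},\qquad H_1(\gamma)=\lim_{T\to\infty}T^{-k}H(\gamma;[0,T]^k).\tag{4}$$

We quote two known results. The first, from Bickel and Rosenblatt [3], is the case $\alpha=1$ of Theorem C of [14]. It explains the role of $H_1$ and is not used in the proofs.

THEOREM A. *Let a centered separable stationary Gaussian field have a square integrable covariance $1-\gamma(x)+o(|x|)$, with $\gamma$ nonsingular and of the form (3). Let $M_T$ be its maximal absolute value on $[0,T]^k$, and put $u=(2k\log T)^{1/2}$. Then*

$$P\big[u(M_T-u)-\log\big((2\pi)^{-1/2}H_1(\gamma)u^{2k-1}\big)<z\big]\to\exp(-2e^{-z}).$$

The second is the moving maxima representation of the Brown–Resnick process, due to Engelke, Kabluchko and Schlather [8]; see also [7]. Their conditioned Brownian motion is written here as a radial process, following [13].

THEOREM B. *Let $Z_0$ be the field for $k=1$ and $\gamma(t)=|t|$. Let $R(t)=|2^{1/2}\beta(t)+(t,0,0)|$, where $\beta$ is a two-sided standard Brownian motion in $R^3$. For every continuous $\varphi\ge0$ on a compact interval $I$,*

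$$E\max_{t\in I}\varphi(t)e^{Z_0(t)}=\int_{-\infty}^{\infty}E\max_{t\in I}\varphi(t)e^{-R(t-\tau)}\,d\tau.\tag{5}$$

The unit cube has $\gamma_K=\gamma_0$, where $\gamma_0(x)=\sum|x_j|$, and [14] gives $H_1(C\gamma_0)=C^k$. The same product structure underlies later exact results for rectangular windows, such as [11]. For other $\gamma$ there are representations of the constant [4], [5], [6] and estimates by comparison and by mean sojourn times [1], but we know of no evaluation beyond linear images of $\gamma_0$. Slepian's comparison gives

$$H_1(\gamma)\le\prod_{j=1}^k\gamma(u_j)\tag{6}$$

for every basis $u_1,\dots,u_k$ of determinant $\pm1$. This is the best general bound known to us that is exact for the cube. Our first theorem improves it.

THEOREM 1. (a) *Let $\gamma(x)=\sum_{i=1}^mc_i|(\theta_i,x)|$, where $c_i>0$ and the $\theta_i$ are nonzero integer vectors spanning $R^k$. Then*

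$$H_1(\gamma)\le\det\Big(\sum_ic_i\theta_i\theta_i'\Big).\tag{7}$$

(b) *For every nonsingular $\gamma$ of the form (3) and every basis of determinant $\pm1$,*

$$H_1(\gamma)\le\det\Big(\frac{\gamma(u_i)+\gamma(u_j)-\gamma(u_i-u_j)}2\Big)_{i,j\le k}.\tag{8}$$

*Both bounds are attained by $C\gamma_0$ with the coordinate vectors.*

The right side of (6) is the product of the diagonal entries in (8), so (8) implies (6) by Hadamard's inequality. For $\gamma_0(x)+|\sum x_j|$ and the coordinate basis, the two bounds are $2^k$ and $k+1$. For $\gamma(x)=|x|$ the best value in (6) is $1$, while the edges of a regular simplex in (8) give $3^{1/2}/2$ for $k=2$ and $2^{-1/2}$ for $k=3$. If $\gamma$ is replaced by a quadratic form with matrix $\Sigma$, the matrix in (8) for the coordinate basis becomes $\Sigma$. Thus (8) is a counterpart of the formula $H_2=\pi^{-k/2}(\det\Sigma)^{1/2}$ of [14].

One might hope for an identity. A natural candidate is $2^{-k}$ times the volume of the body with support function $\gamma$. For centrally symmetric windows of volume one, this is Janson's constant for maximal spacings [10]. By the Cauchy–Binet formula it equals the right side of (7) when all $k\times k$ minors of the $\theta_i$ are $0$ or $\pm1$. Theorem 2, derived in Section 3, excludes this formula and every other that is polynomial in the masses of $\mu$. Its simplest case is

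$$H_1(|x_1|+|x_2|+c|x_1+x_2|)=1+2c-\frac{8(2-2^{1/2})}{3\pi}\,c^{3/2}+o(c^{3/2}),\qquad c\downarrow0.\tag{9}$$

Section 4 draws the consequences for windows.

Some standard facts will be used throughout. Under the measure $e^{Z(y)}dP$, the field $Z(y+\cdot)-Z(y)$ has the law of $Z$. Hence $H(\gamma;X)$ is translation invariant in $X$. It is also subadditive in $X$. Covering a parallelepiped by large cubes, and doing the same for the inverse map, gives

$$H_1(\gamma\circ A)=|\det A|\,H_1(\gamma)\tag{10}$$

for invertible $A$. In particular $H_1(\lambda\gamma)=\lambda^kH_1(\gamma)$. We also need the comparison

$$\gamma\le\tilde\gamma\quad\Longrightarrow\quad H_1(\gamma)\le H_1(\tilde\gamma).\tag{11}$$

To check it, take finitely many points $x_a$ and put $F(z)=(\sum e^{pz_a})^{1/p}$, $p>1$. The partial derivatives satisfy $\sum_bF_{ab}=F_a$, and $F_{ab}\le0$ for $a\ne b$. By Gaussian integration by parts, the derivative of $EF$ along $(1-t)\gamma+t\tilde\gamma$ is $-\frac12\sum(\tilde\gamma-\gamma)(x_a-x_b)EF_{ab}\ge0$. Now let $p\to\infty$.

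**2. The determinant bound.** We approximate $e^Z$ by likelihood ratios for noisy observations of the sides of hyperplanes. Then (4) becomes a weighted count of binary words, which we bound by the dimension of a space of polynomials.

Let $\gamma$ be as in Theorem 1(a), and put $A=\sum c_i\theta_i\theta_i'$. Fix a positive integer $T$ and a finite set $X\subset[0,T]^k$ containing all integer points of the cube. Take $b=C_0T$ larger than every $|(\theta_i,x)|$ on the cube, and let $N$ be large.

For each $i$, fill $[-b,b]$ with an arithmetic progression of spacing $1/(2c_iN^2)$ that misses the numbers $(\theta_i,x)$, $x\in X$. It has $n_i=4c_ibN^2+O(1)$ terms. List the terms of all the progressions as $a_1,\dots,a_n$, and let $\theta(l)$ be the vector belonging to $a_l$. For $x\in X$ and $\sigma\in\{0,1\}^n$, set

$$\tau_l(x)=1\{(\theta(l),x)>a_l\},\qquad P_x(\sigma)=\frac{\varepsilon^{|\sigma-\tau(x)|}}{(1+\varepsilon)^n},\qquad\varepsilon=e^{-1/N},$$

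where $|\sigma-\tau|$ is Hamming distance.

Under $P_z$, the variable $\log(P_x/P_z)$ is a sum of independent terms $\pm1/N$, one for each hyperplane separating $x$ from $z$. Each term has mean $-N^{-1}\tanh(1/2N)$. The number of hyperplanes separating $z$ from both $x$ and $y$ is

$$N^2\{\gamma(x-z)+\gamma(y-z)-\gamma(x-y)\}+O(1).$$

So these variables converge jointly in law to $Z(x-z)$, $x\in X$, with bounded exponential moments of every order. Taking $z=0$ gives

$$H(\gamma;X)=\lim_{N\to\infty}(1+\varepsilon)^{-n}\sum_\sigma\varepsilon^{v(\sigma)},\qquad v(\sigma)=\min_{x\in X}|\sigma-\tau(x)|.\tag{12}$$

A *slice* is a level set of the integer vector $\omega(\sigma)=\sum_l\sigma_l\theta(l)$. The next lemma uses the triangular criterion familiar from the linear algebra method [2].

LEMMA 1. *In a slice $S$, the number of words with $v(\sigma)\le d$ is at most the dimension of the space of restrictions to $S$ of polynomials of degree at most $d$.*

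PROOF. For such a word choose $x$ with $|\sigma-\tau(x)|\le d$, and put

$$p_\sigma(\sigma')=\prod_{l:\ \sigma_l\ne\tau_l(x)}1\{\sigma'_l=\sigma_l\}.$$

This is a polynomial of degree at most $d$, and $p_\sigma(\sigma)=1$. Suppose $p_\sigma(\sigma')\ne0$ for another word $\sigma'\in S$. Then $\sigma'$ differs from $\sigma$ only where $\sigma_l=\tau_l(x)$, so

$$\sum_l(\sigma_l-\sigma'_l)\{(\theta(l),x)-a_l\}>0.$$

The terms in $x$ cancel, because $\omega(\sigma)=\omega(\sigma')$. Hence $\sum a_l\sigma'_l>\sum a_l\sigma_l$. When the words are ordered by $\sum a_l\sigma_l$, the matrix $p_\sigma(\sigma')$ is triangular with unit diagonal. So the $p_\sigma$ are linearly independent on $S$. ∎

The second lemma is a form of the known theorem on the rank of inclusion matrices [9].

LEMMA 2. *On $\{0,1\}^q$ put $s=\sum\sigma_l$. There are function spaces $\mathcal U_j$, $0\le j\le q/2$, of dimension $\binom qj-\binom q{j-1}$, such that the functions $s^ru$ with $u\in\mathcal U_j$ and $r+j\le d$ span the polynomials of degree at most $d$.*

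PROOF. Declare the square-free monomials orthonormal. Let $Q$ send each of them to the sum of its square-free multiples of one higher degree. Up to terms of lower degree, $Q$ is multiplication by $s$. On degree $j$ one has $Q^*Q-QQ^*=q-2j$. So $Q$ is injective on degree $j<q/2$ and maps onto degree $j>q/2$. Take $\mathcal U_j$ to be a complement of the image of $Q$ in degree $j$, and use induction on $d$. ∎

Apply Lemma 2 to each of the $m$ groups of coordinates, whose sums we call $s_1,\dots,s_m$. On a slice, $\sum s_i\theta_i$ is constant, so $k$ of the $s_i$ are affine functions of the other $m-k$. The polynomials on the slice therefore have a spanning system, compatible with degree, whose generating function by degree is

$$(1-\varepsilon)^{-(m-k)}\prod_{i=1}^mh_{n_i}(\varepsilon),\qquad h_q(\varepsilon)=\sum_{j\le q/2}\Big\{\binom qj-\binom q{j-1}\Big\}\varepsilon^j.$$

Since $\varepsilon^v=(1-\varepsilon)\sum_{d\ge v}\varepsilon^d$, Lemma 1 shows that this generating function bounds $\sum_{\sigma\in S}\varepsilon^{v(\sigma)}$. Summation by parts gives

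$$\frac{h_q(\varepsilon)}{(1-\varepsilon)(1+\varepsilon)^q}\le1+\binom q{\lfloor q/2\rfloor}\frac{\varepsilon^{\lfloor q/2\rfloor}}{(1-\varepsilon)(1+\varepsilon)^q}\le1+CNq^{-1/2}\{\cosh(1/2N)\}^{-q}.$$

For $q=n_i$ the last power tends to $e^{-c_ib/2}$. Thus, for large $N$, every slice satisfies

$$(1+\varepsilon)^{-n}\sum_{\sigma\in S}\varepsilon^{v(\sigma)}\le N^{-k}(1+Ce^{-T/C}).\tag{13}$$

In this section $C$ depends only on the $c_i$ and $\theta_i$.

It remains to count the slices that matter. The mean of $\omega$ under $P_x$ is $E_0\omega+NAx+o(N)$. Let $\Omega$ consist of the integer points within distance $NT^{3/4}$ of $E_0\omega+NA[0,T]^k$. Then

$$\limsup_{N\to\infty}N^{-k}|\Omega|\le T^k\det A+CT^{k-1/4}.\tag{14}$$

Hoeffding's inequality gives $P_z[\omega\notin\Omega]\le C\exp(-T^{1/2}/C)$ for $z\in X$ and large $N$. Divide $[0,T]^k$ into unit cubes with lower corners $z$. By the Schwarz inequality, the words with $\omega\notin\Omega$ contribute to (12) at most

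$$\sum_z\Big\{P_z[\omega\notin\Omega]\;E_z\max_{x\in X\cap(z+[0,1]^k)}(P_x/P_z)^2\Big\}^{1/2}.$$

As $N\to\infty$, each expectation has a limit no larger than $E\max_{[0,1]^k}e^{2Z}<\infty$. Together with (13) and (14), this yields

$$H(\gamma;X)\le T^k\det A+CT^{k-1/4}.$$

Let $X$ become dense and then let $T\to\infty$. This proves (7).

For (8), by (10) we may take the coordinate basis. Given $\theta\in R^k$ and real $s$, let $v_s(\theta)$ be the integer vector with components $1\{0\le s<\theta_j\}-1\{\theta_j\le s<0\}$. Then $\theta=\int v_s(\theta)\,ds$, so

$$\gamma(x)\le\tilde\gamma(x)=\iint|(v_s(\theta),x)|\,ds\,\mu(d\theta).$$

Only finitely many vectors occur, and they span $R^k$ because $\gamma$ is nonsingular. So (7) applies to $\tilde\gamma$. The $(i,j)$ entry of $\int v_sv_s'\,ds$ is $\frac12(|\theta_i|+|\theta_j|-|\theta_i-\theta_j|)$. The matrix in (7) for $\tilde\gamma$ is therefore the matrix in (8), and (11) completes the proof of Theorem 1.

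**3. The expansion at the cube.** Let $\gamma$ be any function of the form (3), possibly singular, and let $L=Z+\gamma$ be its centered field. Put $\eta=c^{1/2}$ and

$$V(x)=\eta L(x)-\eta^2\gamma(x)-\sum_{j=1}^kR_j(x_j).$$

Here the $R_j$ are copies of $R$, independent of each other and of $L$. From now on $C$ may depend on $k$ and $\mu$.

The field of $\gamma_0+c\gamma$ is the sum of $k$ independent copies of $Z_0$, one in each coordinate, and an independent field for $c\gamma$. Apply (5) to each coordinate in turn, and recenter the field for $c\gamma$ at $\tau$ by the change of measure in Section 1. The result is

$$H(\gamma_0+c\gamma;[0,T]^k)=\int_{R^k}E\max_{[0,T]^k-\tau}e^V\,d\tau.$$

The case $T=2$ shows that the numbers $E\max_{z+[0,1]^k}e^V$ are summable over integer $z$. For an integer $S<T/2$, put $m_S=E\max_{[-S,S]^k}e^V$. The integral lies between $(T-2S)^km_S$ and $(T+2S)^km_S+(T+1)^kt_S$, where $t_S$ is the part of the series from outside $[-S,S]^k$. Letting $T$ and then $S$ tend to infinity gives

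$$H_1(\gamma_0+c\gamma)=E\exp(\sup V).\tag{15}$$

For $I\subset\{1,\dots,k\}$, let $M_I$ be the supremum of $V$ on the coordinate subspace $R^I$. Put

$$D_J=\sum_{I\subset J}(-1)^{|J\setminus I|}e^{M_I}.$$

Then $D_\emptyset=1$. Also $ED_{\{j\}}=c\gamma(e_j)$, by (15) in one dimension and $H_1(\lambda|t|)=\lambda$. Therefore

$$H_1(\gamma_0+c\gamma)=1+c\sum_j\gamma(e_j)+\sum_{|J|\ge2}ED_J.\tag{16}$$

The remaining terms come from returns of the $R_j$ to within $O(\eta)$ of zero. Set

$$\nu(t)=(4\pi)^{-1/2}|t|^{-3/2}e^{-|t|/4}.$$

LEMMA 3. *For $r,t>0$,*

$$P[\min_{|u|\ge t}R(u)\le r]\le Crt^{-1/2}e^{r/2-t/4}.\tag{17}$$

*Fix $s,G>0$. Let $\Lambda=\{t:R(t)\le\eta G\}$, and let $\mathcal A$ be the event that $\Lambda$ meets $\{|t|\ge s\}$. On $\mathcal A$, let $t^*$ be a point of $\Lambda$ of largest modulus, and let $g^*=\eta^{-1}\min_{|t|\ge s}R(t)$. As $\eta\to0$:*

(a) *For fixed $\delta\in(0,s)$, the probability that $\mathcal A$ occurs and $\Lambda\not\subset[-\delta,\delta]\cup[t^*-\delta,t^*+\delta]$ is $O(\eta^2)$.*

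(b) *The measures $\eta^{-1}P[\mathcal A,\ (t^*,g^*)\in\cdot\,]$ converge weakly to $\nu(t)\,dt\,dg$ on $\{|t|\ge s\}\times[0,G]$.*

PROOF. Let $Y$ be the diffusion in $R^3$ with generator $\Delta+\partial_1$, started at $y$. Let $\zeta$ be its first visit to the ball $\{|Y|\le r\}$ at or after time $t$. On $\{\zeta<\infty\}$, its density with respect to the process without drift is $\exp\{(Y_1(\zeta)-y_1)/2-\zeta/4\}$. Without drift, the probability of a visit is at most $rE^0|Y(t)|^{-1}\le Crt^{-1/2}$. Hence

$$P_y[\zeta<\infty]\le Crt^{-1/2}e^{(r+|y|)/2-t/4},$$

which proves (17). The event in (a) requires two visits after time $\delta$, either on opposite sides of zero or on the same side and more than $\delta$ apart. Independence in the first case, and the strong Markov property in the second, give $O(\eta^2)$.

Without drift, the hitting time of the ball from $|y|>r$ has Laplace transform $(r/|y|)e^{-(|y|-r)/2}$ at $1/4$. Also $e^{-|y|/2}/|y|=4\pi\int_0^\infty e^{-u/4}p_u(y)\,du$, where $p_u$ is the heat kernel of $\Delta$. Thus, as $r\to0$,

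$$r^{-1}P_0[\zeta<\infty]\to e^{-t/4}E^0\frac{e^{-|Y(t)|/2}}{|Y(t)|}=4\pi\int_t^\infty e^{-u/4}p_u(0)\,du=\int_t^\infty\nu(u)\,du.$$

Let $t\ge s$ and $0<g\le G$. By (a), apart from probability $O(\eta^2)$, the event $\{\mathcal A,\ t^*\ge t,\ g^*\le g\}$ contains $\{\min_{u\ge t}R(u)\le\eta g\}$ and is contained in $\{\min_{u\ge t-\delta}R(u)\le\eta g\}$. Since $\delta$ is arbitrary, its probability is asymptotic to $\eta g\int_t^\infty\nu$. Negative times are treated by symmetry, and (b) follows. ∎

We next bound $D_J$. Let $M_I^S$ and $D_J^S$ be defined like $M_I$ and $D_J$, with all coordinates restricted to $[-S,S]$. Write $x^{(j)}$ for $x$ with its $j$th coordinate set to zero. Call $x\in R^J$ a *candidate* if $V(x)\ge V(x^{(j)})$ for every $j\in J$.

Almost surely $R_j(t)\sim|t|$ and $L(x)=o(|x|)$ at infinity. So for small $\eta$ the candidates form a compact set, and all the suprema $M_I$ and $M_I^S$, $I\subset J$, are attained at candidates. Let $\rho_j$ be the largest $|x_j|$ among candidates. If $\rho_j=0$ for some $j\in J$, then $D_J=D_J^S=0$.

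Put $a=k/(2k+1)$, and let $G_r$ be the Hölder seminorm of order $a$ of $L$ on $[-r,r]^k$. It has the law of $r^{1/2-a}G_1$, and $G_1$ has Gaussian tails. For integer powers of two $\ell_j$, $j\in J$, let $F_\ell$ be the event that $\ell_j<\rho_j\le2\ell_j$ for all $j\in J$. Set

$$r=\max(1,2\max_j\ell_j),\qquad g_j=\eta(2\ell_j)^a(G_r+C\eta r^{1-a}).$$

On $F_\ell$, passing from a candidate $x$ to $x^{(j)}$ changes $\eta L-\eta^2\gamma$ by at most $g_j$. Consequently

$$\min_{|t|\ge\ell_j}R_j(t)\le g_j,\qquad0\le M_I-M_{I\setminus\{j\}}\le g_j,$$

and the same bound holds for $M^S$. Pairing $I$ with $I\setminus\{j\}$ gives $|D_J|+|D_J^S|\le Ce^{\sum g_j}\min g_j$.

Condition on $L$ and apply (17) to the independent processes $R_j$. The Gaussian tail of $G_1$ bounds the remaining moment of $G_r$, including its exponential factor, by $Cr^Ce^{C\eta^2r}$. For small $\eta$ this is absorbed by $\prod e^{-\ell_j/8}$. We obtain

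$$E[|D_J|+|D_J^S|;F_\ell]\le C\eta^{|J|+1}(\min_j\ell_j)^a\prod_{j\in J}\ell_j^{a-1/2}e^{-\ell_j/8},\tag{18}$$

uniformly in $S$. The right side is summable over $\ell$, because $(\min\ell_j)^a\le\prod\ell_j^{a/|J|}$ and $a+a/k>\frac12$. In particular,

$$ED_J=O(\eta^4)\qquad\text{if }|J|\ge3.\tag{19}$$

Now take a pair, say $J=\{1,2\}$, and suppress the other coordinates. Fix powers of two $s<1<S$, and put

$$G=1+2\max_{[-S,S]^2}|L|+\max_{[-S,S]^2}\gamma.$$

Given $L$, define $\Lambda_j$, $\mathcal A_j$, $t_j^*$ and $g_j^*$ from $R_j$ as in Lemma 3. Every candidate in $[-S,S]^2$ lies in $\Lambda_1\times\Lambda_2$. So if $s<\rho_1,\rho_2\le S$, then $D_J=D_J^S$ and $\mathcal A_1\cap\mathcal A_2$ occurs. By (18),

$$\limsup_{\eta\to0}\eta^{-3}E\big|D_J-D_J^S1_{\mathcal A_1\cap\mathcal A_2}\big|\to0\qquad\text{as }s\to0,\ S\to\infty.\tag{20}$$

For real $t,t'$ and $g,g'\ge0$, define

$$\begin{aligned}\Psi(t,t',g,g')={}&\max\{0,\ L(t,0)-g,\ L(0,t')-g',\ L(t,t')-g-g'\}\\&-(L(t,0)-g)^+-(L(0,t')-g')^+.\end{aligned}$$

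For $|t|,|t'|\le S$, this vanishes if $g\ge G$ or $g'\ge G$.

Keep $L$ fixed and work on $\mathcal A_1\cap\mathcal A_2$. Discard the exceptional events in Lemma 3(a), and the event that some $|t_j^*|$ is within $\delta$ of $s$ or $S$. The discarded probability is $O(\delta\eta^2)+o(\eta^2)$. On what remains, the $j$th coordinate of a maximizer for $M_I^S$ is either within $\delta$ of zero, where the least value of $R_j$ is $0$, or within $\delta$ of $t_j^*$, where it is $\eta g_j^*$. The second possibility is available exactly when $|t_j^*|<S$. Hence

$$\eta^{-1}D_J^S=\Psi(t_1^*,t_2^*,g_1^*,g_2^*)\,1\{|t_1^*|,|t_2^*|<S\}+O(\delta^a+\eta),$$

with constants depending on $L$ and $S$. In all cases $|D_J^S|\le C\eta Ge^G$.

Apply Lemma 3(b), letting $\eta\to0$ and then $\delta\to0$. By (17), the conditional expectation of $\eta^{-3}|D_J^S|1_{\mathcal A_1\cap\mathcal A_2}$ is at most $Cs^{-1}G^3e^{2G}$, which is integrable. Dominated convergence gives

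$$\eta^{-3}E[D_J^S;\mathcal A_1\cap\mathcal A_2]\to\iint_{s\le|t|,|t'|\le S}E\Phi(t,t')\,\nu(t)\nu(t')\,dt\,dt',\tag{21}$$

where $\Phi=\int_0^\infty\int_0^\infty\Psi\,dg\,dg'$. The next identity determines the sign of this limit.

LEMMA 4. *For $t,t'>0$, put $\xi=L(t,t')-L(t,0)-L(0,t')$. Summing over the four choices of signs,*

$$\sum E\Phi(\pm t,\pm t')=-\tfrac1{12}E|\xi|^3.$$

PROOF. Put $y=L(t,0)$, $y'=L(0,t')$ and

$$f(p,q)=\max\{0,\ y+p,\ y'+q,\ y+y'+\xi+p+q\}.$$

Integrating by parts in both variables gives $\Phi=\iint gg'\,\partial_g\partial_{g'}\Psi$. So $\Phi(t,t')$ is the integral of $pq$ against the signed measure $\partial_p\partial_qf$ over the quadrant $p,q<0$.

The field $L$ has stationary increments. The other three choices of signs therefore correspond in law to using the other three corners of the same rectangle as origin. They give the integrals of $pq$ against the same measure over the other three quadrants.

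Now $\partial_pf$ is the indicator of $y+p>(y'+q)^+-(y'+q+\xi)^+$. Thus $\partial_p\partial_qf$ is $\xi$ times the distribution of

$$\big(-y-\tfrac12\xi-h\operatorname{sgn}\xi,\ \ -y'-\tfrac12\xi+h\big),$$

with $h$ uniform on $[-|\xi|/2,|\xi|/2]$. The integral of $pq$ over the plane equals

$$\xi(y+\tfrac12\xi)(y'+\tfrac12\xi)-\tfrac1{12}|\xi|^3.$$

The first term is odd in a centered Gaussian vector, so it has mean zero. ∎

From $|u+v|+|u-v|=2\max(|u|,|v|)$ we find $\operatorname{Var}\xi=4m_{12}(t,t')$, where

$$m_{ij}(t,t')=\int\min(t|\theta_i|,t'|\theta_j|)\,\mu(d\theta).\tag{22}$$

Hence $E|\xi|^3=16(2/\pi)^{1/2}m_{12}^{3/2}$. This is at most $C(tt')^{3/4}$, so it is integrable against $\nu(t)\nu(t')$. Combining (16), (19), (20), (21) and Lemma 4 proves our second theorem.

THEOREM 2. *Let $k\ge2$, and let $\gamma$ be a fixed function of the form (3). As $c\downarrow0$,*

$$H_1(\gamma_0+c\gamma)=1+c\sum_{j=1}^k\gamma(e_j)-\kappa(\gamma)\,c^{3/2}+o(c^{3/2}),\tag{23}$$

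*where, with $m_{ij}$ given by (22),*

$$\kappa(\gamma)=\frac{2^{1/2}}{3\pi^{3/2}}\sum_{i<j}\int_0^\infty\!\!\int_0^\infty\Big(\frac{m_{ij}(t,t')}{tt'}\Big)^{3/2}e^{-(t+t')/4}\,dt\,dt'.\tag{24}$$

*The coefficient $\kappa(\gamma)$ is finite. It is positive unless $\mu$ is carried by the coordinate axes.*

For $\gamma=|x_1+x_2|$, the double integral in (24) is

$$8\int_0^\infty t^{-3/2}(e^{-t/4}-e^{-t/2})\,dt=8\pi^{1/2}(2^{1/2}-1),$$

and (9) follows.

**4. Windows.** Put $H(K)=\operatorname{vol}(K)\,H_1(\gamma_K)$. By (10) this is invariant under invertible linear maps of $K$. It is the constant of Theorem A for the window rescaled to volume one. Windows of volume one all give $U$ the same variance, so a smaller $H(K)$ means a lower centering for the maximum. The cube has $H(K)=1$.

COROLLARY. (a) *Let $k\ge2$, and let $K_c$ be the set of points within distance $c$ of the unit cube. There is a $\kappa_k>0$ such that*

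$$H(K_c)=1-\kappa_kc^{3/2}+o(c^{3/2}),\qquad c\downarrow0.$$

(b) *For $k=2$, every centrally symmetric convex hexagon has $H(K)\le1$.*

(c) *For $k=2$, every convex body has $H(K)\ge2/\pi$.*

PROOF. (a) Steiner's formula, applied to the cube and to its projections, gives $\operatorname{vol}K_c=1+2kc+O(c^2)$ and

$$\operatorname{vol}(K_c)\,\gamma_{K_c}(x)=\gamma_0(x)+c\gamma(x)+O(c^2|x|),\qquad\gamma(x)=2\sum_{i<j}(x_i^2+x_j^2)^{1/2}.$$

By (10) and (11), the error term changes $H_1$ by a factor $1+O(c^2)$. The measure of $\gamma$ is spread uniformly over the coordinate circles, so $\kappa(\gamma)>0$. Theorem 2 gives

$$H(K_c)=(1+2kc)^{1-k}\{1+2k(k-1)c-\kappa(\gamma)c^{3/2}+o(c^{3/2})\},$$

and the linear terms cancel.

(b) After a linear map and a translation, $K$ is the sum of three segments with vectors $(0,a)$, $(b,0)$ and $(c,-c)$, where $a,b,c>0$. Its area is $ab+bc+ca$, and

$$\operatorname{vol}(K)\,\gamma_K(x)=a|x_1|+b|x_2|+c|x_1+x_2|.$$

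By (7), the constant $H_1$ of the right side is at most $ab+bc+ca$. The assertion follows from (10).

(c) This part needs only classical tools. The function $\operatorname{vol}(K)\gamma_K$ is the support function of a rotated copy of $K-K$, whose area is at least $4\operatorname{vol}K$ by the Brunn–Minkowski inequality. Every plane convex body contains a quadrilateral with at least $2/\pi$ of its area [15]. In a body symmetric about zero, translating the diagonals so that they are centered at zero produces a parallelogram $P$ of the same area that still lies in the body. By (10), the support function of $P$ has constant $\operatorname{vol}(P)/4$. Now apply (11). ∎

Thus the cube proposed in [14] can be improved upon in every dimension $k\ge2$, and in the plane no convex window reduces its constant below $2/\pi$. We have not determined the best window or all cases of equality in Theorem 1. Nor do we know whether the volume bound that (7) gives for vectors with minors $0,\pm1$ holds for every $\mu$. If it does, part (b) extends to all centrally symmetric convex windows in the plane.
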